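# No color-symmetric one-step solution is exact for frustrated Bicoloring of random regular 3-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum number of monochromatic edges in a two-coloring of a random regular hypergraph. Franz, Leone, Ricci-Tersenghi and Zecchina computed it with a factorized one-step replica symmetry breaking (1RSB) Ansatz. For 3-uniform hypergraphs we prove that their value is strictly too low at every frustrated connectivity, that is, at every degree $d\ge7$. The same holds for the supremum over all color-symmetric 1RSB trials, with real fields and arbitrary site-to-site fluctuations: a second step always gives a strictly better bound. The proof rests on a rigidity theorem for every edge size $p\ge3$ and degree $d\ge3$. If a color-symmetric 1RSB trial is exact, then it is factorized and its fields are integers.

---

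The low temperature phase of a mean-field spin glass is described by a hierarchy of variational bounds, indexed by the number of steps of replica symmetry breaking. At finite connectivity the order parameter of the first step is already a distribution of distributions [1]. Whether this step suffices largely decides whether an optimization problem can be solved explicitly.

Franz, Leone, Ricci-Tersenghi and Zecchina [2] observed that on regular hypergraphs the 1RSB equations are solved by the factorized Ansatz of Ref. [3], in which all sites share one distribution of fields. Using integer fields, they obtained ground state energies for the Bicoloring of 3-uniform hypergraphs, ranging from $0.003711$ at degree 7 to $0.172118$ at degree 12. Interpolation [4,5] later turned such values into rigorous lower bounds. It shows in particular that degree 7 is not colorable [6].

For a class of models with Poisson degrees, the full hierarchy is now known to be exact [7]. Its first step locates the $K$-SAT threshold for every $K\ge3$ [8]. Less is known about where the first step fails. The cavity method identifies two instabilities [9], and predicts that Poisson Bicoloring with edges of size 3 or 4 is unstable at its threshold [10].

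The closest rigorous result is due to Bartha, Sun and Zhang [11]. For regular MAX-$K$-NAE-SAT with $K$ sufficiently large, they beat the factorized integer solution at densities from order $4^K/K^3$ to $4^K/K$. Harangi [12] improved particular 1RSB bounds for independent sets by numerical optimization. At very large degree one can also compare with the fully connected model [13]. We know of no earlier result that excludes the whole one-step family at an explicit degree.

In this Letter we do so for Bicoloring, at all degrees $d\ge7$. As in Ref. [2], the order parameter is taken to be symmetric under exchange of the two colors. We first show that the Ansatz of Ref. [2] is the only one-step candidate for an exact solution. We then show that this candidate cannot meet both stability conditions.

The model has $N$ spins $S_i=\pm1$, each with $d=k+1\ge3$ half-edges. The half-edges are grouped uniformly at random into plaquettes of size $p\ge3$. The Hamiltonian $H$ counts monochromatic plaquettes, and
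$$e_{gs}=\liminf_{N\to\infty} N^{-1}\,\mathbb E\min H .$$

Write $x^\pm=\max(\pm x,0)$. A field $h\in[-1,1]$ gives a spin the energy $(Sh)^-$. A plaquette whose legs carry fields has energy
$$E(h_1,\dots,h_p)=\min_i h_i^++\min_i h_i^-=\min_{S}\Big[E(S_1,\dots,S_p)+\sum_i(S_ih_i)^-\Big].\tag{1}$$
On spins, $E$ is the indicator of a monochromatic plaquette. We have $E(S,h_2,\dots,h_p)=(Su)^-$, where $u=\min_{i\ge2}h_i^--\min_{i\ge2}h_i^+$ is the *bias*. A site receiving $j$ biases has energy
$$V(u_1,\dots,u_j)=\min_S\sum_i(Su_i)^-=\tfrac12\Big(\sum_i|u_i|-\Big|\sum_iu_i\Big|\Big).$$

A *survey* is a probability measure on $[-1,1]$. Fix $y>0$, put a survey on each leg, and draw the fields independently. Let $Z_E$ be the average of $e^{-yE}$. Let $Z_j$ be the average of $e^{-yV}$ for $j$ biases, which involves $j(p-1)$ legs. The *output* $P_{\rm out}$ of $k$ plaquettes is the law of $u_1+\dots+u_k$, reweighted by $e^{-yV}/Z_k$ and clipped to $[-1,1]$. The definitions give
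$$Z_d=Z_k\,Z_E(P_{\rm out},P_2,\dots,P_p),\tag{2}$$
where $P_2,\dots,P_p$ are the surveys of the last plaquette.

A *trial* $\pi$ is a probability law on surveys that is invariant under $h\to-h$. Draw all surveys independently from $\pi$. With $D=d(p-1)/p$ and $0<x<y$, the one-step and two-step functionals are
$$f_1(\pi,y)=-\frac1y\big[\mathbb E\ln Z_d-D\,\mathbb E\ln Z_E\big],\qquad
f_2(\pi,x,y)=-\frac1x\big[\ln\mathbb E Z_d^{x/y}-D\ln\mathbb E Z_E^{x/y}\big].$$
Their suprema are $e_1$ and $e_2$. A trial is *factorized* if $\pi=\delta_P$. The solution of Ref. [2] is the case in which $P$ is supported on $\{-1,0,1\}$.

**Theorem 1.** *Let $p\ge3$ and $d\ge3$. The supremum $e_1$ is attained, and $e_1\le e_2\le e_{gs}$. If $e_1=e_2$, then every maximizer of $f_1$ is factorized and has its fields in $\{-1,0,1\}$.*

**Theorem 2.** *For $p=3$ and every $d\ge7$,*
$$0<e_1<e_2\le e_{gs}.$$
*For each $p\ge4$ the same holds for all sufficiently large $d$.*

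Steps (i)–(v) prove Theorem 1, and step (vi) proves Theorem 2.

**(i)** We begin with $e_2\le e_{gs}$. This is the interpolation of Refs. [4,5], in the random walk form of Ref. [14]. The inequality $e_1\le e_2$ follows by letting $x\to0$.

Take a Poisson process $(\phi_a)$ of intensity $e^{x\phi}d\phi$ and, for each $a$, an independent one $(\phi_{ab})$ of intensity $e^{y\phi}d\phi$. The state $\alpha=(a,b)$ has energy $\phi_a+\phi_{ab}$. Since $x<y$, finitely many states lie below any level. A *virtual leg* is an array $(h^\alpha)$, obtained by drawing independently $P_a$ from $\pi$ and then $h^{ab}$ from $P_a$.

Suppose we add a bounded function $X$ of fresh virtual legs to the energy. The Poisson marking theorem, applied at both levels, shows that the mean minimum shifts by
$$-x^{-1}\ln\mathbb E\Big(\int e^{-yX}\Big)^{x/y}.$$
This shift is additive over independent terms.

Let $\Phi(m,j,l)$ be the mean minimum over $(S,\alpha)$ of a system with $m$ real plaquettes, $j$ plaquettes having one real and $p-1$ virtual legs, and $l$ fully virtual plaquettes. Real legs are half-edges sampled without replacement.

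Let $\mathcal E(S,\alpha)\ge0$ be the energy above the minimum. A new plaquette raises the minimum by more than $t$ exactly when $E>t-\mathcal E$ on the finite set $\{\mathcal E\le t\}$. This means that there is a sign function $\sigma$ on that set, necessarily unique, such that every leg satisfies $\sigma h>t-\mathcal E$ throughout the set.

Let $a(t,\sigma)$ and $b(t,\sigma)$ be the probabilities of this event for one real and one virtual leg. The three kinds of plaquette raise the minimum on average by $\int_0^1dt\sum_\sigma$ of $a^p$, $ab^{p-1}$ and $b^p$. The first has an error $O(1/n)$, where $n$ is the number of free half-edges. Since $pab^{p-1}\le a^p+(p-1)b^p$,
$$\Phi(m,j+1,l)\le\tfrac1p\,\Phi(m+1,j,l)+\tfrac{p-1}p\,\Phi(m,j,l+1)+O(1/n).$$

Iterate this as a random walk from $(0,dN-\lceil N^{2/3}\rceil,0)$ until $j=0$. The quantity $pm+j$ is a martingale with bounded steps. By Azuma's inequality, $n$ stays within a factor 2 of $N^{2/3}$, except with probability $e^{-\Omega(N^{1/3})}$. One plaquette changes $\Phi$ by at most 1, so
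$$\Phi(0,dN,0)\le\Phi(dN/p,0,DN)+o(N).$$
This is the inequality $Nf_2\le\mathbb E\min H+o(N)$.

**(ii)** Next we show that $f_1$ has a maximizer, and that every maximizer solves the saddle-point equation.

The set of trials is compact, and $f_1$ extends continuously to $y=0$. There it equals the replica symmetric value $f_0(P)=\int V-D\int E$ of the mean survey $P$. For every $y>0$, the same value is taken by the law of $\delta_h$ with $h\sim P$.

For large $y$, associate with a survey $P$ the field
$$\hat h=\frac1y\ln\frac{\int e^{-yh^-}dP}{\int e^{-yh^+}dP}\in[-1,1].$$
Replace the minima over spins in $E$ and $V$ by sums of exponentials, integrate, and return to minima. Each replacement costs $O(1/y)$, so $f_1(\pi,y)=f_0(\text{law of }\hat h)+O(1/y)$ uniformly. Hence $e_1$ is attained at some $y\in(0,\infty)$. Fix any maximizer $(\pi,y)$.

Give the points $\omega=(\sigma,t)\in\{\pm\}\times(0,1)$ the measure $dm=ye^{-yt}dt$, and put $a_P(\omega)=P(\sigma h>t)$. Then $1-Z_E=\int\prod_ia_{P_i}\,dm$. For a signed measure $\Delta$ on surveys, define
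$$M_\Delta(\omega_1,\dots,\omega_\ell)=\int\prod_{i\le\ell}a_P(\omega_i)\,\Delta(dP),\qquad \ell\ge1 .$$
By the Stone–Weierstrass theorem, $\Delta$ is determined by its total mass and the almost everywhere values of $M_\Delta$. The multilinear extension of $K=-y^{-1}\ln Z_E$ is
$$K(\Delta_1,\dots,\Delta_p)=\int\prod_iM_{\Delta_i}\,d\hat m,\qquad \hat m=\sum_{\ell\ge1}\frac{m^{\otimes\ell}}{y\ell}.\tag{3}$$

Let $T\pi$ be the law of $P_{\rm out}$. As in Refs. [8,15], we vary in the direction $\Delta=T\pi-\pi$. By (2) and (3), the derivative of $f_1(\pi+\epsilon\Delta,y)$ at $\epsilon=0$ is
$$d(p-1)\int M_\Delta^2M_\pi^{p-2}\,d\hat m .$$
Maximality gives $M_\Delta M_\pi=0$ almost everywhere. It follows that $M_\Delta\ge0$.

The tails of a bias are products of $p-1$ tails of fields. Up to reflection, the law of the bias survey therefore has moments
$$(M_\pi+\epsilon M_\Delta)^{p-1}=M_\pi^{p-1}+\epsilon^{p-1}M_\Delta^{p-1}.$$
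So $f_1$ changes by $d\,\epsilon^{p-1}\int M_\Delta^p\,d\hat m+O(\epsilon^p)$. Hence $M_\Delta=0$, and $T\pi=\pi$.

**From now on we assume $e_1=e_2$.**

**(iii)** Site-to-site fluctuations are then impossible. Regard $X=-y^{-1}\ln Z_d$ as a function of the $d$ independent bias surveys $Q_1,\dots,Q_d$. For small $x$,
$$f_2(\pi,x,y)=e_1+\frac x2\big[D\operatorname{Var}K-\operatorname{Var}X\big]+O(x^2).\tag{4}$$

Let $X_j$ be the total variance of the terms of order $j$ in the Hoeffding decomposition of $X$. Define $K_j$ likewise for $K(P_1,\dots,P_p)$. Equation (2) and $T\pi=\pi$ give
$$X_1=d\operatorname{Var}\mathbb E[K\mid P_2,\dots,P_p]=d\sum_j\Big(1-\frac jp\Big)K_j,$$
$$\sum_jjX_j=d\,\mathbb E\operatorname{Var}(K\mid P_1)=d\Big(\sum_jK_j-\frac{K_1}p\Big).$$
The right-hand sides add up to at most $2D\operatorname{Var}K$. The left-hand sides add up to $2\operatorname{Var}X+\sum_{j\ge3}(j-2)X_j$. By (4), $X_j=0$ for all $j\ge3$. Since $X$ is continuous, its third mixed differences vanish on the support of the bias surveys.

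Fix $Q,Q',Q_3,\dots,Q_k$ in that support. Let $R,R',R''$ be the outputs when the first two bias surveys are $(Q,Q)$, $(Q',Q')$ and $(Q,Q')$. They lie in $\operatorname{supp}\pi$. Put $\Delta=\delta_R+\delta_{R'}-2\delta_{R''}$.

By (2), the vanishing of the third difference in arguments $1,2,d$ says that $K(\Delta,P_2,\dots,P_p)$ is constant on $(\operatorname{supp}\pi)^{p-1}$. Thus $K(\Delta,\Delta,\pi,\dots,\pi)=0$, and (3) gives $M_\Delta=0$ almost everywhere on $\{M_\pi>0\}$. Where $M_\pi=0$, the open set $\{P:\prod_ia_P(\omega_i)>0\}$ misses $\operatorname{supp}\pi$, so $M_\Delta=0$ there as well.

Hence $\Delta=0$ and $R=R''$. The output does not depend on its second argument, and by symmetry it is constant. Therefore $\pi=\delta_P$, where $P$ is even and equals its own output.

**(iv)** We now derive a stability condition valid for arbitrary real fields. It is a rigorous form of the bug proliferation criterion of Refs. [9,11].

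Theorem 1 holds if $P=\delta_0$, so assume otherwise. The maximum $h_*>0$ of the support satisfies $h_*=\min(1,kh_*)$. Thus $h_*=1$, and clipping gives $P(\{1\})>0$.

Let $Q$ be the law of a bias, let $a(t)=P(h>|t|)$, and put
$$\tilde Q(du)=e^{-y|u|/2}Q(du),\qquad \mu=\tilde Q^{*(k-1)},\qquad c(t)=\frac{k(p-1)}{Z_k}\,a(t)^{p-2}.$$
The function $c$ is bounded away from zero on $(-1,1)$ and vanishes elsewhere. On $(-1,1)$ the saddle-point equation reads
$$\tilde Q^{*k}(dh)=Z_k\,e^{-y|h|/2}P(dh).\tag{5}$$
Since $Q(\{0\})=1-2a(0)^{p-1}\ge\frac12$, the Fourier transform of $\tilde Q$ is nonnegative. Convolution with $\mu$ is therefore positive semidefinite. We claim that
$$\mathcal Kg=\sqrt c\;\big[\mu*(\sqrt c\,g)\big]\quad\text{has norm at most 1 on }L^2(\mathbb R).\tag{6}$$

Let $\pi_0$ be the law of $\delta_h$ with $h\sim P$. Then $f_2(\pi_0,y,2y)=e_1=e_2$, so $\pi_0$ maximizes $f_2(\cdot,y,2y)$. This functional is homogeneous of degree zero, and we need not normalize its argument. A prime will indicate that $y$ is replaced by $2y$. For signed measures on surveys put
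$$\langle\Delta_1,\Delta_2\rangle=-\int\sqrt{Z_E'}\;d\Delta_1\,d\Delta_2\,d\pi_0^{\otimes(p-2)}.$$

Let $\Lambda=k(p-1)/Z_k$. To define $L\Delta$, place $\Delta$ on one of the $k(p-1)$ incoming legs and $\pi_0$ on the others. Weight this product measure by $\Lambda\sqrt{Z_k'}$, and take its image under $P'_{\rm out}$.

The operator $L$ preserves positivity, has total variation norm at most $\Lambda$, and satisfies $L\pi_0=k(p-1)\pi_0$. By (2), $-\Lambda^{-1}\langle L\Delta_1,\Delta_2\rangle$ is the integral of $\sqrt{Z'_d}$ with $\Delta_1$ and $\Delta_2$ on legs of different plaquettes. So $L$ is symmetric for this form.

Take a reflection-invariant finite measure $\nu\ge0$. Subtract a multiple of $\pi_0$ to obtain $\Delta$ with $\langle\Delta,\pi_0\rangle=0$. The first variation of $f_2$ along $\Delta$ vanishes. Counting pairs of legs, the second variation is a positive multiple of
$$(p-2)\langle\Delta,\Delta\rangle+\langle L\Delta,\Delta\rangle-(p-1)\langle\Delta,\Delta\rangle .$$
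Thus every such $\Delta$ satisfies
$$\langle L\Delta,\Delta\rangle\le\langle\Delta,\Delta\rangle .\tag{7}$$

The form is positive semidefinite on the orthogonal complement of $\pi_0$. To see this, subtract from $\Delta\perp\pi_0$ a multiple of $\pi_0$ to get $\Delta_0$ of mass zero. Write $1-\sqrt{1-v}=\sum_\ell b_\ell v^\ell$, where all $b_\ell>0$. Since $\langle\pi_0,\pi_0\rangle<0$,
$$\langle\Delta,\Delta\rangle\ge\langle\Delta_0,\Delta_0\rangle=\sum_\ell b_\ell\int M_{\Delta_0}^2M_{\pi_0}^{p-2}\,dm'^{\otimes\ell}.\tag{8}$$

We measure the spread of a survey $R$ by
$$\mathcal N(R)=\sum_\sigma\iint_{0<t<t'<1}a_R(\sigma,t')\,[1-a_R(\sigma,t)]\,dt\,dt'.$$
This is nonnegative and vanishes on point masses. It involves only moments of orders 1 and 2 with equal signs, and for these $M_{\pi_0}\ge P(\{1\})$. By (8) and Cauchy–Schwarz, $|\int\mathcal N d\Delta|\le C\langle\Delta,\Delta\rangle^{1/2}$.

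The numbers $\langle L^j\Delta,\Delta\rangle$ form a positive semidefinite Hankel sequence of size $O(\Lambda^j)$. They are therefore the moments of a measure $\varrho\ge0$ on $[-\Lambda,\Lambda]$. Inequality (7) also applies to $(L+\Lambda)^n\Delta$, and gives
$$\int(\xi-1)(\xi+\Lambda)^{2n}\varrho(d\xi)\le0\quad\text{for all }n.$$
Hence $\varrho$ has no mass above 1, and
$$\int\mathcal N\,d\big[(L+\Lambda)^n\nu\big]\le C_\nu(1+\Lambda)^n .\tag{9}$$

Suppose now that (6) fails. Let $I_\epsilon=\{\epsilon<|t|<1-\epsilon\}$. Define $\mathcal K_\epsilon$ like $\mathcal K$, with $c$ replaced by $c_\epsilon(t)=c(|t|+\epsilon)\mathbf 1_{I_\epsilon}(t)$. These operators are positive semidefinite, preserve positivity and commute with reflection. Also $c_\epsilon\uparrow c$ almost everywhere. We can therefore choose $\epsilon>0$ and an even, bounded unit vector $g\ge0$ supported in $I_\epsilon$ such that
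$$\gamma=e^{-5y\epsilon}(g,\mathcal K_\epsilon g)>1 .$$

Call $v\delta_{t-\epsilon}+(1-v)\delta_{t+\epsilon}$, with $t\in I_\epsilon$ and $0<v<1$, a *doublet at $t$*. Its spread is $2\epsilon^2v(1-v)$. For $\nu\ge0$, let $\hat\nu$ be the measure of positions of its doublets, weighted by their spread.

Follow a doublet under $L$. With probability at least $a(|t|+\epsilon)^{p-2}$, its plaquette turns it into a bias doublet at $-t$. If the other biases sum to $U$ and $t'=U-t\in I_\epsilon$, the output is a doublet at $t'$.

The energy $V$ is 1-Lipschitz in each bias. So the spread is multiplied by at least $e^{-4y\epsilon}$, and
$$\sqrt{Z'_k}\ge e^{-y\epsilon}\,e^{y(|t'|-|t|)/2}\prod_{i\ge2}e^{-y|u_i|/2}.$$
Consequently, for even $b\ge0$,
$$\hat\nu\ge b\,e^{y|t|/2}dt\quad\Longrightarrow\quad\widehat{L\nu}\ge e^{-5y\epsilon}\,\mathbf 1_{I_\epsilon}\,[\mu*(c_\epsilon b)]\,e^{y|t|/2}dt .$$

Start from doublets with $v=\frac12$ and $b=g/\sqrt{c_\epsilon}$. Iteration, followed by Jensen's inequality for the spectral measure of $g$, gives
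$$\int\mathcal N\,d[L^j\nu]\ge C^{-1}e^{-5y\epsilon j}(g,\mathcal K_\epsilon^jg)\ge C^{-1}\gamma^j .$$
The left side of (9) is then at least $C^{-1}(\gamma+\Lambda)^n$. This contradiction proves (6).

**(v)** Condition (6) forces the fields to be integers. The reason is that a fractional output must inherit its fractional part from some input, while cancellations waste some of it.

Since convolution with $\mu$ is positive semidefinite, (6) implies $\int c\,(\mu*g)^2\le\int g\,(\mu*g)$ for every $g\in L^2(\mathbb R)$. Apply this to $g$ and to a translate of $g$. With $F=\mu*g$ and $\bar c(t)=\frac12[c(t)+c(t+\eta)]$, we obtain
$$\int F\,(\bar c\,F-g)\,dt\le0 .\tag{10}$$

Let $\chi(u)=\operatorname{dist}(u,\mathbb Z)$ and $J_t=(t,t+\eta]$. Choose $g(t)=(\chi\tilde Q)(J_t)$. Then
$$F(t)=\frac1k(\chi\tilde Q^{*k})(J_t)+\kappa(J_t),$$
where $\kappa$ is the image, under summation, of the measure
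$$\frac1k\Big[\sum_{i\le k}\chi(u_i)-\chi\Big(\sum_{i\le k}u_i\Big)\Big]\tilde Q^{\otimes k}.$$
Because $\chi$ is subadditive, $\kappa\ge0$.

For almost every $t$, and with $C$ independent of $\eta$,
$$g(t)\le\frac{\bar c(t)}k(\chi\tilde Q^{*k})(J_t)+C\eta\,(P+Q)(J_t).\tag{11}$$
This is immediate if $J_t$ contains an integer, since then $\chi\le\eta$ on $J_t$. It is also immediate if $J_t$ misses $[-1,1]$. If $J_t\subset(0,1)$, convexity of $a\mapsto a^{p-2}$ gives
$$Q(J_t)=a(t)^{p-1}-a(t+\eta)^{p-1}\le\frac{Z_k}k\,\bar c(t)\,P(J_t).$$
Then (11) follows from (5), because $\chi(u)e^{-y|u|/2}$ is Lipschitz. The interval $(-1,0)$ is symmetric.

Combining (10) and (11) with $F(t)\ge\kappa(J_t)$ yields
$$\int\bar c(t)\,\kappa(J_t)^2\,dt\le2C\eta^2\sup_tF(t).\tag{12}$$
For small $\eta$, the function $\bar c(t)$ is bounded away from zero whenever $J_t$ meets $(-1,1)$.

If $P$ has a noninteger atom $u$, then $Q$ has atoms at $\pm u$. The biases $(u,-u,0,\dots,0)$ give $\kappa(\{0\})>0$. The left side of (12) is then at least a constant times $\eta$, which is impossible as $\eta\to0$.

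If $P$ has noninteger mass but no such atom, nearly opposite pairs of biases give $\kappa((-1,1))>0$. By Cauchy–Schwarz, the left side of (12) is at least a constant times $\eta^2$. But $\mu*(\chi\tilde Q)$ has no atoms, so $\sup F\to0$. This is again impossible, and Theorem 1 follows. ∎

**(vi)** It remains to examine the solution of Ref. [2]. For $P(\{\pm1\})=\zeta$, write
$$z=1-2\zeta,\quad w=\zeta^{p-1},\quad s=e^{-y/2},\quad\lambda=s^2,\quad\tau=1-\lambda,\quad A=1-w\tau .$$
For fixed $\zeta$ and $y\to\infty$,
$$yf_1\to-\ln\big[2(1-w)^d-(1-2w)^d\big]+D\ln(1-2\zeta^p).$$
At $\zeta=\frac12$ this is positive for large $d$, and for all $d\ge8$ when $p=3$. For $p=3$, $d=7$ and $\zeta=0.457$ it exceeds $0.018$. So $e_1>0$ in all cases of Theorem 2.

If $e_1=e_2$, the maximizer therefore has $\zeta>0$. We derive four constraints on it. Put $W_j=\mu(\{j\})$ and $r=W_1/W_0$. Adding one bias gives
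$$Z_{k-1}=\sum_jW_js^{-|j|},\qquad Z_k=AZ_{k-1}+w\tau W_0,\qquad zZ_k=(1-2w)W_0+2wsW_1.\tag{13}$$

First, testing (6) on the indicator of $(-1,1)$ gives
$$k(p-1)\,\zeta^{p-2}z\,\frac{1+r}{1-2w+2wsr}\le1.\tag{14}$$

Second, replace $P$ on each leg by $P\pm\epsilon(\delta_1-\delta_{-1})$, with independent fair signs. Each partition function $Z$ is multilinear, and its terms of odd order vanish by symmetry. If $\gamma_{ij}$ are its normalized coefficients for pairs of legs, then $\mathbb E\ln Z$ changes by $-\frac12\epsilon^4\sum_{i<j}\gamma_{ij}^2+O(\epsilon^6)$.

For two legs in one plaquette, $\gamma_{ij}=-2\tau\zeta^{p-2}/Z_E$. For legs in different plaquettes it is $-\theta$ times this, where
$$\theta=\frac{\zeta^{p-2}\lambda}{\tau Z_k}\sum_jW_j\big(s^{-|j+2|}-s^{-|j|}\big)=\frac{\zeta^{p-2}}{2Z_k}\big[\tau Z_{k-1}+(1+\lambda)W_0+2sW_1\big].$$
Counting pairs, the coefficient of $\epsilon^4$ in $f_1$ is a positive multiple of $k(p-1)\theta^2-1$. By (13), $A$ times the last bracket equals
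$$\tau Z_k+(1+\lambda-2w\tau)W_0+2AsW_1\ \ge\ (\tau+z)Z_k .$$
Maximality therefore requires
$$\frac{\zeta^{p-2}(\tau+z)}{2A}\le\frac1{\sqrt{k(p-1)}}.\tag{15}$$

Third, a positive output requires a positive bias whose $k-1$ companions have nonnegative sum. Hence $\zeta Z_k\le kw(Z_{k-1}+W_0)/2\le kwZ_k$, that is,
$$k\zeta^{p-2}\ge1.\tag{16}$$

Fourth, for $j\ge0$ the contribution of $\sum u_i=j$ to $Z_k$ is
$$Y_j=\sum_m\frac{k!}{m!\,(m+j)!\,(k-2m-j)!}\,w^{2m+j}(1-2w)^{k-2m-j}\lambda^m .$$
The ratio of the coefficients of $\lambda^m$ in $Y_j$ and $Y_0$ is nonincreasing in $m$. So $Y_0/Z_k$ increases with $\lambda$ at fixed $w$. Also $Z_k\le2A^k-Y_0$, and at the saddle point $z=Y_0/Z_k$. With $G(\zeta,\lambda)=Y_0/A^k$, we get
$$G(\zeta,\lambda')\le\frac z{1-\zeta}\qquad\text{for all }\lambda'\le\lambda.\tag{17}$$

The number $Y_0$ is the angular mean of $(1-2w+2ws\cos\varphi)^k$, and the base is at least $(1-2w+2ws)\cos^2(\varphi/2)$. Therefore
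$$G(\zeta,\lambda)\ge\frac{B^k}{\sqrt{\pi(k+1/2)}},\qquad B=1-\frac{w\tau^2}{A(1+s)^2}.\tag{18}$$

For fixed $p$, (14) and (16) give $z\le\frac12$, so $\zeta\ge\frac14$. Then (14) gives $z=O(1/k)$, and (15) gives $B=1-O(1/k)$. For large $k$, (17) and (18) are incompatible. This proves the second assertion of Theorem 2.

Now let $p=3$ and $k\ge6$. Since $2ws\le1-2w$, (14) implies
$$2k\zeta z\le1-2w.\tag{19}$$
This quadratic inequality in $\zeta$ fails on $[1/k,\,0.4428]$. By (16), $\zeta\ge0.4428$.

With $\vartheta=(2k)^{-1/2}$, condition (15) reads $(1+\tau)\zeta-2(1-\vartheta\tau)\zeta^2\le2\vartheta$. Its left side increases with $\tau$ and is concave in $\zeta$. Hence any bound $\zeta\ge\zeta_0$ implies
$$\tau\le\max_{v\in\{\zeta_0,\,1/2\}}\ \frac{2\vartheta-v(1-2v)}{v\,(1+2\vartheta v)}.\tag{20}$$
Taking $\zeta_0=0.4428$ gives $\lambda\ge0.052$. So $t=ws/(1-2w)$ lies in $[0.073,\frac12]$.

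The ratio $r$ is the mean of $\cos\varphi$ under the weight $(1+2t\cos\varphi)^{k-1}$. By monotone likelihood ratios, it increases with both $t$ and $k$. At $k=6$ and $t=0.073$,
$$r=\frac{5t+30t^3+10t^5}{1+20t^2+30t^4}>\frac13 .$$
Thus (14) improves to
$$8k\zeta z\le3-4w.\tag{21}$$

Inequality (21) gives $\zeta\ge\zeta_k$, and then (20) gives $\lambda\ge\lambda_k$, with the values in the table. The fourth column contains lower bounds and the fifth contains upper bounds.

| $k+1$ | $\zeta_k$ | $\lambda_k$ | $G(\zeta_k,\lambda_k)$ | $\frac{1-2\zeta_k}{1-\zeta_k}$ |
|---|---|---|---|---|
| 7 | 0.449 | 0.059 | 0.192 | 0.186 |
| 8 | 0.457 | 0.129 | 0.162 | 0.159 |
| 9 | 0.463 | 0.183 | 0.144 | 0.138 |
| 10 | 0.468 | 0.227 | 0.131 | 0.121 |
| 11 | 0.472 | 0.263 | 0.122 | 0.107 |
| 12 | 0.474 | 0.294 | 0.115 | 0.099 |
| 13 | 0.477 | 0.321 | 0.109 | 0.088 |
| 14 | 0.479 | 0.344 | 0.103 | 0.081 |
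| 15 | 0.480 | 0.364 | 0.099 | 0.077 |
| 16 | 0.482 | 0.382 | 0.094 | 0.070 |
| 17 | 0.483 | 0.399 | 0.091 | 0.066 |
| 18 | 0.484 | 0.414 | 0.088 | 0.063 |

In every row, (17) with $\lambda'=\lambda_k$ fails at $\zeta=\zeta_k$. It also fails for larger $\zeta$. Indeed, (19) holds on $[\zeta_k,\frac12)$. At $\lambda=\lambda_k$, the logarithmic derivative of $(1-\zeta)G/z$ with respect to $\zeta$ is therefore at least
$$\frac1{z(1-\zeta)}-2k\zeta\Big[\frac2{1-2w}-\frac\tau A\Big]\ \ge\ \frac{2k\zeta}{1-2w}\Big[\frac{\tau(1-2w)}A-\frac z{1-\zeta}\Big].$$
The last bracket exceeds $0.29-0.19>0$. This excludes $6\le k\le17$.

For $k\ge18$, the bounds $\zeta\ge0.484$ and $\lambda\ge0.414$ remain valid. From (17) and (21), $G\le2z\le1.07/k$. From (15), $w\tau^2/A^2\le2/k$, so $B\ge1-0.75/k$ and $B^k\ge0.46$. Then (18) gives
$$G\ge\frac{0.46}{\sqrt{\pi(k+1/2)}}>\frac{1.07}k .$$
This contradiction completes the proof of Theorem 2. ∎

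Two extensions follow directly. Both theorems hold for regular MAX-NAE-SAT with independent fair signs: in step (i), attach such a sign to each real leg.

The failure also persists at low positive temperature. In the one-step bound at inverse temperature $\beta$ and Parisi parameter $m$ [5,6], each local sum over spins is within a constant factor of its largest term. For a color-symmetric trial, the bound on the free energy is thus $f_1(\pi,\beta m)+O(1/\beta)$ for some $\pi$, with a uniform error. The true free energy is at least $e_{gs}-(\ln2)/\beta$. In the cases of Theorem 2, no such trial is exact once $\beta\ge\beta_0(p,d)$.

In summary, the factorized integer solution of Ref. [2] is the only color-symmetric one-step solution that can give the exact ground state energy of Bicoloring on a random regular hypergraph. For 3-uniform hypergraphs it is strictly too low at every degree $d\ge7$, which includes every positive entry of the Bicoloring table of Ref. [2]. Neither real fields nor site-to-site fluctuations close the gap. Our proof does not estimate the size of that gap, and it leaves open whether any finite number of steps suffices.

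---

[1] M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001); J. Stat. Phys. **111**, 1 (2003).

[2] S. Franz, M. Leone, F. Ricci-Tersenghi and R. Zecchina, Phys. Rev. Lett. **87**, 127209 (2001).

[3] K. Y. M. Wong and D. Sherrington, J. Phys. A **21**, L459 (1988).

[4] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[5] A. Sly, N. Sun and Y. Zhang, Probab. Theory Relat. Fields **182**, 1 (2022).

[6] E. Chang, N. Kolhe and Y. Sohn, arXiv:2308.02075.

[7] D. Panchenko, arXiv:2610.39545 and arXiv:2611.35973; OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026).

[8] D. Achlioptas and F. Vorobyev, arXiv:2612.21251.

[9] A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33**, 339 (2003).

[10] M. Gabrié, V. Dani, G. Semerjian and L. Zdeborová, arXiv:1707.01983.

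[11] Z. Bartha, N. Sun and Y. Zhang, arXiv:1904.08891.

[12] V. Harangi, J. Stat. Phys. **190**, 60 (2023).

[13] S. Sen, Random Struct. Algor. **53**, 504 (2018); A. Auffinger, W.-K. Chen and Q. Zeng, Commun. Pure Appl. Math. **73**, 921 (2020).

[14] J. Salez, Combin. Probab. Comput. **25**, 436 (2016); M. Lelarge and M. Oulamara, J. Stat. Phys. **173**, 917 (2018).

[15] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, IEEE Trans. Inf. Theory **60**, 7389 (2014).
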